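# Reinforcement Learning in Robust Markov Decision Processes Without a Stochasticity Check

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that assumes Markov transitions can be misled when some state-action pairs are adversarial. We determine how badly, for the episodic version of UCRL2. Suppose that the minimax policy loses at most $c$ per episode and that $k$ pairs are adversarial. For fixed $k$, the worst average loss to which UCRL2 can be driven infinitely often is of order exactly $c^{1/(k+1)}$, whatever the size of the MDP and of the uncertainty sets. As $c\to0$, this worst loss jumps from $0$ to $1$ at a sharp threshold of $\sqrt{8\ln(1/c)/\ln\ln(1/c)}$ adversarial pairs. The learner always recovers from one adversarial pair, but two can harm it permanently.

## 1 Introduction

A robust Markov decision process (MDP) lets an adversary choose transition probabilities from an uncertainty set [Nilim and El Ghaoui, 2005, Iyengar, 2005]. In the learning model of [Lim et al., 2013, Lim et al., 2016], the adversary controls an unknown set $\mathcal F$ of state-action pairs, and the other pairs are stochastic. Their algorithm, OLRM, adds a stochasticity check to UCRL2 [Jaksch et al., 2010] and attains the minimax value of the true $\mathcal F$. They motivate the check with an example in which two adversarial states cause linear regret for an unchecked learner.

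Later work has designed algorithms for more general adversaries [Tian et al., 2021, Appel and Kosoy, 2025, Liu et al., 2026], and for stronger benchmarks when few steps are adversarial [Schlisselberg et al., 2026]. Yet a standard model-based learner has no protection of this kind. It fits a Markov model and plans in it. Linear regret does not tell us whether such a learner performs slightly worse than the minimax policy or fails completely.

We ask what happens when the check is left out. To our knowledge, no guarantee was known in this setting, even for one adversarial pair with an unrestricted uncertainty set. We show that UCRL2 has a limited robustness of its own, governed by the *number* of adversarial pairs, and we give attacks that match this guarantee.

Section 2 describes the model and the difficulties. Section 3 states the algorithm and the results. Section 4 proves the guarantee, and Section 5 gives the matching attacks. Section 6 asks whether the damage lasts, and Section 7 concludes.

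## 2 Problem setting

We consider a finite episodic MDP with start state $s_0$ and terminal state $\bot$. Each other state has a known set of possible successors. The resulting graph is acyclic, so every episode ends at $\bot$. Action $a$ in state $s$ incurs a known loss $\ell(s,a)\ge0$, and the losses along any path of the graph sum to at most $1$. A horizon-$T$ problem with rewards in $[0,1]$ takes this form if we tag each state with its stage and put $\ell=(1-r)/T$. Minimizing a failure probability is another example.

A pair $(s,a)\notin\mathcal F$ has a fixed unknown transition law $p_{s,a}$. At each visit to a pair in $\mathcal F$, the adversary chooses a law from a compact set $\mathcal U(s,a)$, knowing the whole history. Put $\mathcal U(s,a)=\{p_{s,a}\}$ for $(s,a)\notin\mathcal F$. The minimax loss is given by $V^*(\bot)=0$ and
$$V^*(s)=\min_a\Big[\ell(s,a)+\max_{p\in\mathcal U(s,a)}p\cdot V^*\Big].$$
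We write $\bar L(m)$ for the learner's average loss over the first $m$ episodes. Throughout, $c\in(0,1/2]$ and $\Lambda=\ln(1/c)$.

Three things make an unchecked learner hard to analyze:

1. The departures from the Markov model are neither small nor rare.
2. The value of the fitted model need not be attainable.
3. Planning re-evaluates old transitions with current values.

The first rules out bounds that are additive in the approximation error [Ortner et al., 2014] or that grow with the number of corrupted episodes [Lykouris et al., 2021].

The second separates MDPs from matrix games. In a matrix game, best responding to empirical frequencies secures the minimax value when switches are infrequent [Fudenberg and Levine, 1995]. With states, the best value against the empirical frequencies can be out of reach for every learner [Mannor and Shimkin, 2003].

The third means that evidence can disappear. A transition that looked harmful when it occurred may look harmless later, because an estimate further downstream has changed.

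The following example shows that one adversarial pair already matters. The learner has three actions at $s_0$. *Safe* loses $c$ and ends the episode. *Bold* is free and leads to an adversarial state $y$. *Timid* loses $c/2$ and leads to $y$ with probability $\theta=\sqrt c/2$. At $y$, the adversary either ends the episode or causes a crash.

The adversary first behaves well for $m$ episodes, during which the learner plays bold. It then crashes every visitor. The learner retreats to timid, but the long clean record keeps the empirical crash frequency of order $\theta$ for about $m$ further episodes. The average loss is then of order $\sqrt c$, although the minimax loss is $c$.

Thus dependence between two adversarial states, which drives the example of [Lim et al., 2013], is not needed. The lag of a running average also underlies the lower bound for epoch V-learning in [Liu et al., 2026].

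## 3 Algorithm and main results

### 3.1 The unchecked learner

Let $N_i(s,a)$ count the visits to $(s,a)$ before episode $i$, and let $\hat P_i(s,a)$ be the empirical next-state distribution. The confidence radius is
$$\beta_i(s,a)=b_i/\sqrt{N_i(s,a)}.$$
An unvisited pair has infinite radius and arbitrary $\hat P_i$. We allow any nondecreasing $b_i\to\infty$ with $b_{2i}/b_i\to1$, which implies $b_i=i^{o(1)}$. This includes the choice of [Jaksch et al., 2010], where $b_i^2$ is logarithmic in $i$.

> Before episode $i$, set $V_i(\bot)=0$ and compute backwards
> $$q_i(s,a)=\min\{p\cdot V_i:\ \|p-\hat P_i(s,a)\|_1\le\beta_i(s,a)\},$$
> $$Q_i(s,a)=\ell(s,a)+q_i(s,a),\qquad V_i(s)=\min_aQ_i(s,a),$$
> where $p$ ranges over distributions on the successors of $s$. During the episode, act greedily for $Q_i$, breaking ties arbitrarily.

Figure 1: Episodic UCRL2, with replanning before every episode.

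We call $q_i(s,a)$ the *price* of the pair. All prices and values lie in $[0,1]$. The learner knows neither $\mathcal F$ nor $\mathcal U$.

### 3.2 Main results

**Theorem 1.** *Suppose that $V^*(s_0)\le c$, that $|\mathcal F|=k\ge1$, and that no episode can meet more than $d\le k$ adversarial pairs. Against every adversary, almost surely,*
$$\limsup_{m\to\infty}\bar L(m)\le\sum_{n=0}^{d}2(n+1)\binom kn\Big[4c\,e^{4kn}\,(2+\Lambda/k)^{n(k-n)}\Big]^{1/(n+1)}.\tag{1}$$

The bound does not involve the number of states, the number of actions, the horizon or $\mathcal U$.

Let $\Gamma_k(c)$ be the supremum of $\mathbb E[\limsup_m\bar L(m)]$ over all adversaries and all MDPs with $|\mathcal F|\le k$ and $V^*(s_0)\le c$. The next two theorems show that (1) is sharp in two different regimes.

**Theorem 2.** *For each $k\ge1$ there is a constant $C_k$ such that, for all $c\in(0,1/2]$,*
$$\frac{c^{1/(k+1)}}{20k}\le\Gamma_k(c)\le C_k\,c^{1/(k+1)}.$$

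**Theorem 3.** *Let $k^*=\sqrt{8\Lambda/\ln\Lambda}$ and fix $\epsilon\in(0,1)$. As $c\to0$,*
$$\Gamma_k(c)\to0\ \text{ if }k\le(1-\epsilon)k^*,\qquad\Gamma_k(c)\to1\ \text{ if }k\ge(1+\epsilon)k^*.$$

For comparison, OLRM has average loss at most $c+\tilde{\mathcal O}(m^{-1/2})$ with high probability, for every $k$ [Lim et al., 2013]. Theorems 2 and 3 therefore measure what its protection is worth.

These results concern losses that recur infinitely often. Our last result concerns losses that hold at all large times.

**Theorem 4.** *(a) If $|\mathcal F|=1$, then $\liminf_m\bar L(m)\le V^*(s_0)$ almost surely.*

*(b) For all small $c$, there are an MDP with $|\mathcal F|=2$ and $V^*(s_0)\le c$, and an adversary, such that almost surely $\liminf_m\bar L(m)=\Omega(c^{3/4}\Lambda^{-5/4})$.*

## 4 Analysis of UCRL2

We trace the losses backwards through the episode. Lemmas 1 and 2 limit how much evidence can disappear. Lemma 3 handles the stochastic steps. Lemma 4 shows that each adversarial step hides roughly one more factor of the loss rate.

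Terms $o(1)$ and $o(m)$ may depend on the MDP, the sample path and fixed constants. We use the strong law for bounded martingale differences repeatedly. Its error is $o(m)$ uniformly over subintervals of $[1,m]$.

Let $Q_i^\circ,V_i^\circ$ be the optimal values of the MDP that uses $p_{s,a}$ at stochastic pairs and $\hat P_i$ at adversarial pairs.

**Lemma 1.** *Almost surely, the following hold.*

*(a) $Q_i\le Q_i^\circ+o(1)$ and $V_i\le V^*+o(1)$.*

*(b) Each stochastic pair satisfies $q_i(s,a)\ge p_{s,a}\cdot V_i-e_i(s,a)$, where*
$$e_i(s,a)=\min\{1,\ \beta_i(s,a)+\|\hat P_i(s,a)-p_{s,a}\|_1\}.$$
*The sum of $e_i$ over all stochastic steps of the first $m$ episodes is $o(m)$.*

*(c) Fix $\varepsilon>0$. Uniformly over $\varepsilon m\le i'\le i\le m$, every point of a stochastic pair's confidence set in episode $i$ is within $o(1)$ of its confidence set in episode $i'$.*

*Proof.* Fix $\zeta>0$. By the strong law there is a random $N_0$ with the following property. Any pair with $N_i\ge N_0$ satisfies $\|\hat P_i-p_{s,a}\|_1\le\zeta$ if it is stochastic, and $\hat P_i\cdot V^*\le\max_{p\in\mathcal U}p\cdot V^*+\zeta$ if it is adversarial. For large $i$, any pair with $N_i<N_0$ has the whole simplex as its confidence set. Backward induction gives (a), since $\zeta$ is arbitrary.

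The inequality in (b) holds because $V_i\in[0,1]$. Over the visits, the truncated radii sum to $O(b_m\sqrt m)$ and the estimation errors sum to $o(m)$.

Part (c) is immediate if $\beta_{i'}\ge2$. Otherwise $N_{i'}\ge N_0$ for large $m$, so the two centers are within $2\zeta$. Also $\beta_i\le(b_i/b_{i'})\beta_{i'}\le\beta_{i'}+o(1)$. Moving a point toward $\hat P_{i'}$ by at most $2\zeta+o(1)$ therefore puts it in the earlier set. $\square$

The next lemma compares values in two episodes. For each adversarial pair, it needs control of either the count or the price.

**Lemma 2.** *Fix $\varepsilon>0$, $J\subseteq\mathcal F$, $\lambda\in(0,1]$ and $\xi\ge0$. Let $\varepsilon m\le i'\le i\le m$, and suppose that*

- *each $j\in J$ has $N_{i'}(j)\ge\varepsilon m$ and $N_i(j)\le2N_{i'}(j)$;*
- *each $j\in\mathcal F\setminus J$ has $q_i(j)\ge\lambda(q_{i'}(j)-\xi)$.*

*Then, uniformly over such $i',i$ and all $s$,*
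$$V_i(s)\ge2^{-|J|}\lambda\,(V_{i'}(s)-\xi)-o(1).$$
*If no adversarial pair is reachable from $s$ in the graph, then $V_i(s)\ge V_{i'}(s)-o(1)$ without the two hypotheses.*

*Proof.* Let $n(s)$ count the pairs of $J$ located at $s$ or reachable from it. We prove by backward induction that
$$V_i(s)\ge2^{-n(s)}\lambda\,(V_{i'}(s)-\xi)_+-o(1).$$
Let $\mu$ be the minimum of $2^{-n(s')}\lambda$ over the successors $s'$ of $s$. On these successors, $V_i\ge\mu(V_{i'}-\xi)-o(1)$.

If $(s,a)$ is stochastic, Lemma 1(c) gives $q_i\ge\mu(q_{i'}-\xi)-o(1)$.

If $(s,a)\in J$, its radius is $o(1)$ and $\hat P_i\ge\hat P_{i'}/2$ coordinatewise. Since $V_i\ge0$,
$$q_i\ge\tfrac12\hat P_{i'}\cdot V_i-o(1)\ge\tfrac\mu2(q_{i'}-\xi)-o(1),$$
and here $\mu/2\ge2^{-n(s)}\lambda$.

The remaining pairs are covered by the second hypothesis. In each case we may take the positive part, because $q_i\ge0$. Adding $\ell(s,a)\ge0$ and minimizing over $a$ completes the induction. The last claim uses only the stochastic case, with $\mu=1$ and $\xi=0$. $\square$

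We now cut each episode at its adversarial transitions. In episode $i$, define:

- $X_{i,h}$, the price of the $h$-th adversarial pair executed;
- $Y_{i,h}$, the value under $V_i$ of the state it leads to, with $Y_{i,0}=V_i(s_0)$;
- $L_{i,h}$, the loss incurred from that state up to and including the next adversarial action, or until the end if there is none.

Quantities that refer to a transition that does not occur are zero. Note that $L_{i,h}+X_{i,h+1}\le1$.

A *route* is a sequence $J=(j_1,\dots,j_n)$ of adversarial pairs that can occur in this order. By acyclicity, it is determined by its set of pairs. Given $J$, let $\chi_{i,h}$ indicate that the first $h$ adversarial pairs of episode $i$ are $j_1,\dots,j_h$. Put $\phi_\eta(x)=\min\{1,x/\eta\}$.

**Lemma 3.** *Almost surely, for every route and $0\le h\le n$, uniformly over intervals $I\subseteq[1,m]$ and $\eta\in[c,1]$,*
$$\sum_{i\in I}\chi_{i,h}\,\phi_\eta(L_{i,h}+X_{i,h+1})\le\sum_{i\in I}\chi_{i,h}\,\phi_\eta(Y_{i,h})+o(m).$$

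*Proof.* Condition on the history just after the $h$-th adversarial transition of episode $i$. For $h=0$ use the start of the episode, and if there is no such transition use its end. This history determines $\chi_{i,h}$ and $Y_{i,h}$.

At each subsequent stochastic step, greediness and Lemma 1(b) give $V_i(s)\ge\ell(s,a)+p_{s,a}\cdot V_i-e_i(s,a)$. At the next adversarial pair, $V_i(s)=\ell(s,a)+X_{i,h+1}$. Let $E_i$ be the sum of the errors along this stretch. The conditional expectations satisfy
$$\mathbb E[L_{i,h}+X_{i,h+1}]\le Y_{i,h}+\mathbb E[E_i].$$
The function $\phi_\eta$ is concave, nondecreasing and $1/c$-Lipschitz, so
$$\mathbb E[\phi_\eta(L_{i,h}+X_{i,h+1})]\le\phi_\eta(Y_{i,h})+\mathbb E[E_i]/c.$$
The strong law and Lemma 1(b) prove the claim for each rational $\eta$. Uniformity follows because $\phi_\eta(x)$ is also $1/c$-Lipschitz in $\eta$. $\square$

Fix a route with $n\ge1$ and a constant $\varepsilon>0$. Consider the episodes $i\le m$ in which $N_i(j_h)\ge\varepsilon m$ for all $h$. Split them into *periods* according to the integers $a_h\ge0$ defined by
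$$2^{-a_h-1}m\le N_i(j_h)<2^{-a_h}m.$$
Counts only increase. Hence each period is an interval, and different periods have different values of $a=\sum_ha_h$. Set
$$M=(2+\Lambda/k)^{k-n},\qquad W=e^{4k}M.$$

**Lemma 4.** *Under the assumptions of Theorem 1, almost surely for all large $m$, every period $I$ satisfies*
$$\delta:=\frac1m\sum_{i\in I}\chi_{i,n}L_{i,n}\le\big(4c\,2^{-a}W^n\big)^{1/(n+1)}.$$

*Proof.* Suppose not. Define $\eta_n=1$ and $\eta_{h-1}=\eta_h\delta2^{a_h}/W$. The pair $j_h$ is visited at least $\delta m$ times and at most $2^{-a_h}m$ times in $I$, so $\eta_{h-1}\le\eta_h$. Our supposition says that
$$\delta\eta_0>4c.\tag{2}$$
In particular, $\delta$ and every $\eta_h$ exceed $4c$.

Give episode $i$ the weight $w_{i,h}=\chi_{i,h}\phi_{\eta_h}(Y_{i,h})$, and let $S_h=\sum_{i\in I}w_{i,h}$. Lemma 3 gives $S_n\ge\delta m-o(m)$. We claim that
$$S_{h-1}\ge S_h-\frac{\delta m}{2n}-o(m),\qquad1\le h\le n.\tag{3}$$

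Divide $[0,1]$ into $[0,c]$ and at most $1+\Lambda/k$ further intervals, each with endpoint ratio at most $e^k$. Put two episodes of $I$ in the same *cell* if, for every pair in $\mathcal F\setminus J$, its two prices lie in the same interval. There are at most $M$ cells. For $i'\le i$ in one cell, Lemma 2 yields
$$V_i\ge2^{-n}e^{-k}(V_{i'}-c)-o(1).\tag{4}$$

Call an episode with $\chi_{i,h}=1$ *late* if the earlier episodes of its cell have total weight at least $\delta m/(2nM)$. Weights are at most $1$, so the episodes that are not late have total weight at most $\delta m/(2n)+M$.

Let $i$ be late. Up to $o(1)$, its price $X_{i,h}$ is the mean of $V_i$ over all past successors of $j_h$. Keep only the successors recorded in earlier episodes $i'$ of the same cell with $\chi_{i',h}=1$, and apply (4) to them. Since $Y_{i',h}\ge\eta_hw_{i',h}$ and $N_i(j_h)<2^{-a_h}m$,
$$X_{i,h}\ge2^{-n}e^{-k}\,\frac{\eta_h\delta2^{a_h}}{2nM}-c-o(1)\ge4\eta_{h-1}-c-o(1)\ge\eta_{h-1}.$$
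The middle inequality uses $8n2^n\le e^{3k}$.

Every late episode therefore contributes $1$, which is at least its weight, to the left side of Lemma 3 with index $h-1$ and $\eta=\eta_{h-1}$. This proves (3).

Summing (3) gives $S_0\ge\delta m/2-o(m)$. But Lemma 1(a) and (2) give
$$S_0\le cm/\eta_0+o(m)\le\delta m/4+o(m).$$
Since $\delta>4c$, this is impossible for large $m$. $\square$

We can now establish the upper bounds.

*Proof of Theorem 1.* Assign each loss to the route that preceded it in its episode. By Lemmas 3 and 1(a), the empty route receives at most $cm+o(m)$.

For a route of length $n\ge1$, episodes outside the periods contribute at most $n(\varepsilon m+1)$. By Lemma 4, the periods contribute at most
$$m(4cW^n)^{1/(n+1)}\sum_{a\ge0}2^{-a/(n+1)}\le2(n+1)\,m\,(4cW^n)^{1/(n+1)}.$$
There are at most $\binom kn$ such routes. Sum over $n\le d$ and let $\varepsilon\to0$. $\square$

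*Proof of the upper bounds in Theorems 2 and 3.* If $\mathcal F$ is empty, only the empty route occurs and the bound is $c$. For fixed $k$, the term $n=k$ of (1) is $O(c^{1/(k+1)})$. The other terms are at most $c^{1/k}$ times a polynomial in $\Lambda$. This gives the upper bound of Theorem 2.

For Theorem 3, we may take $|\mathcal F|=k=\lfloor(1-\epsilon)k^*\rfloor$ by adding unreachable adversarial pairs. Then $k^2=o(\Lambda)$ and
$$n(k-n)\ln(2+\Lambda/k)\le\frac{k^2}4\Big(\frac12+o(1)\Big)\ln\Lambda\le\big((1-\epsilon)^2+o(1)\big)\Lambda.$$
For small $c$, every bracket in (1) is therefore at most $e^{-\epsilon\Lambda}$. The sum is at most $2(k+1)2^ke^{-\epsilon\Lambda/(k+1)}$, which tends to $0$. $\square$

## 5 Matching attacks

All our constructions have a *crash* state, which loses $1-c$ and leads to $\bot$. They also have a *safe* action, which loses $c$ and ends the episode, so that $V^*(s_0)\le c$.

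Unspecified losses are zero, and unspecified probability goes to $\bot$. An *adversarial state* has one action, whose uncertainty set contains all distributions on the listed outcomes. Until its first visit, we take its empirical law to be the point mass at $\bot$.

### 5.1 A fixed number of pairs

*Proof of the lower bound in Theorem 2.* Let $\theta=(c/4)^{1/(k+1)}$. There are adversarial states $y_1,\dots,y_k$. State $y_j$ either ends the episode or *forwards* the learner to $y_{j+1}$, where $y_{k+1}$ is the crash state. Besides safe, $s_0$ has two actions:

- *bold* leads to a uniformly random $y_j$, $1\le j\le k$;
- *timid* loses $c/2$ and leads to $y_1$ with probability $\theta$.

Let $f_j$ be the empirical forwarding frequency of $y_j$. The adversary alternates two phases.

In a *calm* phase, $y_k$ never forwards. Each other $y_j$ forwards exactly when doing so leaves $f_j\le\theta/2$. The phase lasts at least one episode, and ends at the first episode $i$ by which every $y_j$ has $f_j\le\theta/2$ and at least $i/(2k)$ visits.

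In the following *attack*, every $y_j$ forwards until $\lfloor\theta i/(4k)\rfloor$ crashes have occurred. Each forward leads to a crash in the same episode. Hence $f_j\le\theta$ at all times.

It follows that $Q_i^\circ(s_0,\text{timid})\le c/2+\theta^{k+1}=3c/4$. By Lemma 1(a), safe is played only finitely often.

Every calm phase ends. Otherwise $y_1$, and by induction every $y_j$, would be visited infinitely often. Eventually all $f_j\le\theta/2$, and $f_k\to0$. Then $Q_i^\circ(s_0,\text{bold})\le f_k\to0$, whereas the other actions have $Q_i\ge c/2$. So bold is eventually always played, and the counts reach $i/(2k)$, a contradiction.

In a late attack starting at episode $i$, each episode crashes with conditional probability at least $\theta$. The attack thus ends by episode $(5/4+o(1))i$. Almost surely,
$$\limsup_m\bar L(m)\ge\frac{(1-c)\theta}{5k}\ge\frac{c^{1/(k+1)}}{20k}.\qquad\square$$

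### 5.2 Complete failure

The next attack makes evidence disappear. The adversary rotates among many harmful states. It uses rarely visited pairs to make all of these states look harmless, except the one currently in use.

*Proof of the lower bound in Theorem 3.* Let $c$ be small.

**Registers.** A *register* with $K$ signals and base $u$ consists of adversarial states $z_1,\dots,z_K$, each leading to the crash state or to $\bot$. Its *code* is a largest set of vectors in $\{0,\dots,u-1\}^K$ with a common coordinate sum. The size $M$ of the code satisfies $u^{K-1}/K\le M\le u^K$. For distinct codewords $\alpha,\alpha'$, some coordinate has $\alpha'_r\ge\alpha_r+1$.

Let $f_r$ be the empirical crash frequency of $z_r$. The register *shows* $\alpha$ if
$$(1-c/2)M^{-\alpha_r}\le f_r\le M^{-\alpha_r}\quad\text{for all }r.\tag{5}$$

Take
$$K=\Big\lceil(1+\epsilon/2)\sqrt{2\Lambda/\ln\Lambda}\Big\rceil,\qquad K'=\lceil K/\ln K\rceil,\qquad D=K+K'.$$
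We use a small register with $K'$ signals and base $2$, and a large one with $K$ signals and base $\lfloor K/\ln^4K\rfloor$.

**The MDP.** There are adversarial *gates* $y_1,\dots,y_D$. The first $K'$ are attached to the small register and the rest to the large one. Let $M_j$ and $u_j$ be the code size and base attached to $y_j$. Put $\eta_0=1$ and $\eta_j=4\eta_{j-1}/M_j$.

Gate $y_j$ leads to $\bot$ or to a state $x_{j,\alpha}$, one for each codeword. The state $x_{j,\alpha}$ has the following stochastic actions:

- *Continue* leads to $y_{j-1}$. For $j=1$, it instead crashes with probability $1-c$.
- For each $r$ with $\alpha_r\le u_j-2$, a *gamble* leads to $z_r$ with probability $\eta_{j-1}M_j^{\alpha_r}$.

The top gate $y_D$ may also take a *shortcut* to any signal or lower gate. At $s_0$, the learner chooses between safe and a free move to $y_D$.

The gamble probabilities are at most $1$. For the small register, this holds because $\alpha_r=0$. For the large one,
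$$\ln(1/\eta_{K'})\ge(\ln2-o(1))\frac{K^2}{\ln^2K},\qquad u_j\ln M_j\le\frac{K^2}{\ln^3K},$$
where the asymptotics are as $c\to0$. Likewise,
$$\ln(1/\eta_D)\ge(1-o(1))K^2\ln K>\Lambda,$$
so $\eta_D<c$. The number of adversarial pairs is $2D\le(1+\epsilon)k^*$. From now on $c$ is fixed.

**Invariants.** The adversary maintains the following at all times.

1. For each register, some codeword $\alpha$ satisfies $f_r\le M^{-\alpha_r}$ for all $r$.
2. Each $x_{j,\alpha}$ has empirical frequency at most $2/M_j$ at $y_j$.
3. Shortcuts have total empirical frequency at most $\eta_{D-1}/M_D$ at $y_D$.

Let $\alpha$ be the codeword in invariant 1. Any gamble gives $V_i^\circ(x_{j,\alpha})\le(1-c)\eta_{j-1}$. For $\alpha'\ne\alpha$, the gamble on a coordinate with $\alpha_r>\alpha'_r$ gives $V_i^\circ(x_{j,\alpha'})\le(1-c)\eta_{j-1}/M_j$. With invariants 2 and 3, we obtain
$$V_i^\circ(y_j)\le\tfrac34(1-c)\eta_j\quad(j<D),\qquad V_i^\circ(y_D)\le\eta_D<c.\tag{6}$$
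By Lemma 1(a), the learner moves to $y_D$ in all but finitely many episodes.

**The adversary.** It follows a script that advances at each visit to $y_D$. Let $P$ be the product of the two code sizes. Attack $\nu=1,2,\dots$ uses a large perfect square $B$, with $\sqrt B$ exceeding the number of episodes so far. It has three steps.

(i) End the episode at $y_D$, a total of $\lceil(DP+2)BM_D/\eta_{D-1}\rceil$ times.

(ii) Use shortcuts to visit each lower gate $PB$ times and each signal $\sqrt B$ times, ending the episode there.

(iii) Run $\nu$ cycles through the $P$ pairs of codewords. For each pair, first *retune* the registers to show it. Then play a *block* of $B$ episodes in which each gate leads to $x_{j,\alpha}$ for the codeword shown. If this move would violate invariant 2, end the episode instead.

Retuning uses shortcuts. First lower the frequencies that are too high, by ending episodes at those signals. Then raise those that are too low, by crashing. One visit changes a frequency by at most $B^{-1/2}$, so for large $B$ the windows in (5) are not skipped. This order preserves invariant 1.

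Each retuning multiplies a signal's count by at most a constant. So the signals receive $O_\nu(\sqrt B)$ shortcut visits in the attack. During the blocks, signals are reached only by gambles. After such a visit, the adversary ends the episode and does nothing further, which can only lower $f_r$ and so preserves invariant 1. If more than $\sqrt B$ gambles occur in an attack, it abandons that attack and starts the next. The bound $O_\nu(\sqrt B)$ therefore holds on every path.

Choose $B$ so large that the shortcut visits to signals number at most $B$. Step (i) then ensures invariant 3. The script has length at most $(\nu P+O(1))B$, with a constant independent of $\nu$. Since $b_m=m^{o(1)}$, we may also require $b_m\le B^{1/4}/\nu$ when $m$ is $\sqrt B$ plus this length.

**The learner's response.** Consider attack $\nu$ as $\nu\to\infty$, and suppose that at most $\sqrt B/\nu$ gambles have occurred in it so far. They have changed each $f_r$ by at most $1/\nu$. In a block, each signal also has radius at most $1/\nu$. At the state $x_{j,\alpha}$ in use, (5), (6) and Lemma 1 give
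$$Q_i(\text{continue})\le(1-c)^2\eta_{j-1}+o(1),$$
$$Q_i(\text{gamble})\ge(1-c)(1-c/2)\eta_{j-1}-e_i(\text{gamble})-o(1).$$
A gamble can therefore be chosen only while its error $e_i$ exceeds a positive constant. This allows $O(b_m^2)=O(\sqrt B/\nu^2)$ gambles. For large $\nu$, the number $\sqrt B/\nu$ is thus never reached, and the attack is not abandoned.

Nor does invariant 2 force an early ending. Until it does, each completed block visits each gate at least $B/2$ times. After $\rho$ complete cycles, $y_j$ thus has at least $(\rho+2)PB/2$ visits. Throughout the next cycle, each $x_{j,\alpha}$ has at most
$$B+(\rho+1)PB/M_j\le(\rho+2)PB/M_j$$
visits. The ratio is at most $2/M_j$.

At the end of attack $\nu$, a fraction $1-o(1)$ of all episodes so far have continued through every gate. Each of them crashes with probability $1-c$. Hence $\limsup_m\bar L(m)\ge(1-c)^2$ almost surely. $\square$

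## 6 Lasting damage

A single adversarial pair must rebuild its record after an attack, and the learner catches up while it does. Two pairs can take turns.

*Proof of Theorem 4(a).* Index the visits to the adversarial pair by $n$. Let $X_n$ be its price and $Y_n$ the value of the successor at visit $n$. Let $N(m)$ count the visits in $m$ episodes. Lemma 3 with $\eta=1$ and Lemma 1(a) give
$$m\bar L(m)\le mV^*(s_0)+\sum_{n\le N(m)}(Y_n-X_n)+o(m).$$
If the claim fails, then for some $\gamma>0$ the sum is at least $2\gamma m$ for all large $m$. In particular, $N(m)\ge2\gamma m$.

Let $A_n$ be the mean of $Y_1,\dots,Y_n$, and let $B_n$ be the mean of $A_1,\dots,A_n$. No adversarial pair is reachable from a successor, so the last claim of Lemma 2 applies to it. In episode $i$, the visits made before episode $\varepsilon i$ form a fraction $O(\varepsilon/\gamma)$ of all visits. Since $\varepsilon$ is arbitrary, $X_n\ge A_n-o(1)$.

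Using $N(m)\le m$, we get $A_N-B_N\ge\gamma$ for all large $N$. Then
$$B_N-B_{N-1}=\frac{A_N-B_N}{N-1}\ge\frac\gamma{N-1},$$
so $B_N\to\infty$. This contradicts $B_N\le1$. $\square$

*Proof of Theorem 4(b).* Put
$$H=\lceil\log_2(1/c)\rceil,\qquad\gamma=\frac c{2(H+1)},\qquad\theta=\sqrt\gamma,\qquad\lambda=\frac{6H}\theta.$$
From $s_0$, the learner enters one of two identical copies with equal probability. Each copy offers safe and actions $h=0,\dots,H$. Action $h$ loses $2\gamma h$ and reaches the copy's adversarial state with probability $2^{-h}$. That state leads to the crash state or to $\bot$.

Let $t_\nu=\lambda^{\nu/2}$. During episodes $[t_\nu,2t_\nu]$, the adversary crashes visitors to the adversarial state of copy $\nu\bmod2$, up to a quota of $\lfloor\theta t_\nu/16\rfloor$. It skips any crash that would raise that state's crash frequency $f$ above $\theta$. It causes no other crashes.

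If $2^{-h}f\le\gamma$, action $h$ has $Q_i^\circ\le2\gamma h+\gamma$. Safe and all actions of larger index have $Q_i\ge2\gamma(h+1)$. For small $c$ we have $2^{-H}\theta\le\gamma$, so such an $h$ exists. Taking the least one and using Lemma 1(a), every late episode visits this adversarial state with conditional probability at least
$$\min\{1/2,\ \gamma/(4f)\}\ge\theta/4.\tag{7}$$

Consider a late attack starting at time $t$, and let $N$ be the attacked state's visit count. Until its next attack at time $\lambda t$, the state has caused at most $\theta t/8$ crashes in total. By (7), $N\ge\theta t/4$ at time $2t$. From then until $\lambda t$, the visit probability is at least $\min\{1/2,\,2\theta N/t\}$.

By the strong law, $N$ doubles every $t/\theta$ episodes until it reaches $t/(4\theta)$. This takes at most $\lceil\log_2(1/\gamma)\rceil\le2H$ doublings, so it happens by time $\lambda t/2$. The visit probability is then $1/2$, and hence $N\ge\lambda t/8$ at time $\lambda t$.

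Every sufficiently late attack therefore starts with $N\ge t_\nu/8$. No crash is skipped, and by (7) the quota is met. For $2t_\nu\le m\le2t_{\nu+1}$, this gives
$$\bar L(m)\ge\frac{(1-c)\theta}{32\sqrt\lambda}-o(1).$$
The first term is $\Omega(c^{3/4}\Lambda^{-5/4})$. $\square$

This proof and that of Section 5.1 use only greediness, $Q_i\ge\ell$ and $Q_i\le Q_i^\circ+o(1)$. Those two attacks therefore succeed against every learner with these properties, however wide its confidence sets are.

## 7 Conclusion

Without a stochasticity check, UCRL2 turns a minimax loss of $c$ into a worst-case loss of order $c^{1/(k+1)}$ against $k$ adversarial pairs. It can fail completely once $k$ passes $\sqrt{8\ln(1/c)/\ln\ln(1/c)}$.

Our guarantees are asymptotic and concern acyclic episodic problems. The upper bound uses optimism through confidence sets, and we do not claim it for additive bonuses. The average-reward case and the optimal exponent in Theorem 4(b) remain open.
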